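# Pseudo-Bayesian Optimization without Local Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-Bayesian Optimization, introduced by Chen and Lam, derives the convergence of a black-box optimizer from axioms on its predictor, uncertainty quantifier and acquisition function. Its axiom on the predictor, local consistency, is restrictive. For a Matérn Gaussian process of smoothness $\nu$ in dimension $d$, it can fail unless the objective has about $\nu+d/2$ derivatives. We replace it by a condition that is necessary and sufficient for convergence in this framework, and give a quantitative version under which the iterates fill the domain at the optimal rate $n^{-1/d}$. We then verify these conditions where local consistency fails. With the posterior mean clipped from below, Hölder smoothness above $\nu-1$ suffices in every dimension, and continuity suffices when $\nu<1$. Without clipping, expected improvement and probability of improvement with any positive margin need only smoothness above $\max(\nu,d/2)$. On an interval, with the Matérn 3/2 or 5/2 kernel, they converge for every continuous objective.

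## 1 Introduction

Bayesian Optimization (BO) searches for the maximum of an expensive function by fitting a model to past evaluations and querying where the model sees promise or uncertainty. The most basic guarantee for such a method is consistency: the best observed value should tend to the true maximum. Since the objective is a black box, this guarantee is most useful when it asks little of the objective.

Chen and Lam [4] organized this question through *Pseudo-Bayesian Optimization (PseudoBO)*. They split an algorithm into a *surrogate predictor (SP)*, an *uncertainty quantifier (UQ)* and an *acquisition function (AF)*. Their main result deduces consistency from one axiom on each: local consistency, the sequential no-empty-ball (SNEB) property, and the improvement property. The first asks the SP to be accurate along every convergent sequence, whatever other data are present. For the Gaussian process (GP) mean they verify it on the reproducing kernel Hilbert space (RKHS), which is also the setting of the standard deterministic guarantees [3, 17]. For the Matérn 5/2 kernel in 60 dimensions, the size of their largest experiment, this means 32.5 square-integrable derivatives.

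Our first goal is to find the exact requirement on the SP. We call it *recurrent reliability*. Infinitely often, the SP should promise no spurious gain at the point about to be queried, while leaving some unexplored point under consideration. We show that this is necessary and sufficient for convergence with all admissible UQs and AFs. A weighted version gives a rate, a question left open in [4].

Our second goal is to verify the condition for objectives far outside the RKHS. The main tool is a bound on the norm of a kernel interpolant that holds for arbitrarily clustered designs. The table lists the resulting guarantees for a fixed Matérn kernel. In each row, the guarantee in [4] requires $f\in H^{\nu+d/2}$. PI and EI stand for probability of improvement and expected improvement, and $\tau$ is the margin in their definitions in [4].

| Algorithm | Setting | Sufficient condition on $f$ |
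|---|---|---|
| Any AF, mean clipped from below | any $d$, $\nu<1$ | continuous |
| Any AF, mean clipped from below | any $d$, $\nu\ge1$ | $C^\alpha$ with $\alpha>\nu-1$ |
| PI or EI with $\tau>0$ | any $d$, any $\nu$ | $C^\alpha$ with $\alpha>\max(\nu,d/2)$ |
| Any AF | $d=1$, $\nu=m+\frac12\ge\frac32$ | $f^{(m-1)}$ Lipschitz |
| PI or EI with $\tau>0$ | $d=1$, $\nu\in\{\frac32,\frac52\}$ | continuous |

All of these algorithms belong to the class defined in [4], and none uses forced or random exploration steps. In the 60-dimensional example, the second row lowers the requirement from 32.5 derivatives to any Hölder exponent above 1.5.

Section 2 reviews related works. Section 3 develops the general theory, and Section 4 applies it to specific predictors. Section 5 concludes. All proofs are in the Appendix.

## 2 Related Works

We discuss convergence guarantees first, and then the approximation theory behind our proofs.

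### 2.1 Literature on BO Theory

**Consistency.** An algorithm is consistent for all continuous objectives exactly when its iterates are always dense [16]. Locatelli [11] proved this for EI with a Brownian prior on an interval. Vazquez and Bect [17] introduced the no-empty-ball property and proved density, for a class of criteria containing EI, on the RKHS and for almost every sample path. They asked whether it holds for all continuous functions. Their subsequence argument underlies both [4] and the sufficiency half of Theorem 3.4. Bull [3] obtained rates on the RKHS, and [1] extended the almost sure result. Yarotsky [21] showed that EI with the Gaussian kernel can be inconsistent.

**Misspecified objectives.** Guarantees outside the RKHS have typically come from changing the sampling rule or the model. Gutmann's radial basis method [7] converges for all continuous functions when its target value is suitably tied to the supremum norm of the interpolant. Other works confine queries to points of nearly maximal variance [20] or adapt the kernel locally [5]. Density can also be enforced by interleaving random points [9]. The noisy bandit bounds of [2] retain a term proportional to the misspecification error.

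### 2.2 Literature on Interpolation of Rough Functions

**Kernel interpolation.** The norm of the interpolant of a rough function is bounded in [13] through the smallest distance between design points. Its growth on quasi-uniform designs is studied in [8]. BO designs can cluster, so Lemma 4.3 instead charges each point at its own scale. Bounds on successive posterior variances along arbitrary sequences appear in [19], and we use the volume argument of [10] for this purpose.

**Splines.** Our results on an interval use the mesh-independent estimates of Shadrin [15] and Passenbrunner and Shadrin [14]. The polynomial spline bound within Lemma A.1 is essentially due to Volkov [18]. We rederive it and transfer it to Matérn kernels.

## 3 Theory of PseudoBO without Local Consistency

We maximize a continuous $f$ over an infinite compact set $\mathcal X\subset\mathbb R^d$, scaled to have diameter at most 1. Evaluations are exact. Given $x_1,x_2,\dots$, let $X_n=\{x_1,\dots,x_n\}$, let $\mathcal D_n$ be the corresponding data, and put
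$$M_n=\max_{X_n}f,\qquad \Delta(x,S)=\min_{y\in S}\|x-y\|,\qquad h_n=\max_{x\in\mathcal X}\Delta(x,X_n).$$

As in [4], fix an SP $\hat f$, a UQ $\hat\sigma\ge0$, an AF $g_n$, and a continuous non-decreasing $\zeta$ with $\zeta(0)\le0$. Write
$$p_n(x)=\zeta\big(\hat f(x;\mathcal D_n)-M_n\big),\qquad \hat\sigma_n(x)=\hat\sigma(x;\mathcal D_n).$$
A *trajectory* starts from finitely many distinct points and continues with
$$x_{n+1}\in\arg\max_{x\in\mathcal X}\ g_n\big(p_n(x),\hat\sigma_n(x)\big).$$
The algorithm is *consistent* for $f$ if $M_n\to\max f$ along every trajectory.

### 3.1 An Exact Condition for Algorithmic Consistency

We begin with the axioms of [4] on the UQ and the AF. Below, $\hat\sigma(x;S)$ denotes the UQ given the values of $f$ on a finite set $S$.

**Assumption 3.1 (SNEB property of UQ).**

1. If $\inf_n\Delta(x,S_n)>0$, then $\liminf_n\hat\sigma(x;S_n)>0$.
2. If $y_n$ converges and $S_n\supset\{y_1,\dots,y_{n-1}\}$, then $\hat\sigma(y_n;S_n)\to0$.

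We call the UQ *uniformly SNEB* if part 1 also holds when $x$ varies with $n$. The distance $\Delta$ and the Matérn posterior standard deviation are examples.

**Assumption 3.2 (Improvement property of AF).** For real sequences $a_n$ and $b_n\ge0$:

1. If $\liminf a_n>-\infty$ and $\liminf b_n>0$, then $\liminf g_n(a_n,b_n)>0$.
2. If $\limsup a_n\le0$ and $b_n\to0$, then $\limsup g_n(a_n,b_n)\le0$.

Part 2 is slightly weaker than in [4], so the upper confidence bound $a/\beta_n+b$ with $\beta_n\to\infty$ qualifies without any boundedness condition. PI with $\tau>0$ and EI with $\tau\ge0$ qualify by [4]. These are $\mathbb P(Y>\tau)$ and $\mathbb E(Y-\tau)_+$ for $Y\sim N(a,b^2)$.

The following is our requirement on the SP, taken together with $\zeta$.

**Assumption 3.3 (Recurrent reliability of SP).** For every sequence $(x_n)$ that is not dense in $\mathcal X$, there are an infinite set $N$ of steps and points $u_n\in\mathcal X$ such that:

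1. $\limsup_{n\in N}p_n(x_{n+1})\le0$.
2. $\inf_{n\in N}\Delta(u_n,X_n)>0$ and $\inf_{n\in N}p_n(u_n)>-\infty$.

The set $N$ may be arbitrarily sparse, and the SP may be arbitrarily wrong at all other steps.

**Theorem 3.4 (Characterization of algorithmic consistency).** *For given $\hat f$, $\zeta$ and $f$, the following are equivalent.*

- *(a) The SP is recurrently reliable.*
- *(b) Every trajectory is dense, for every uniformly SNEB UQ and every AF with the improvement property.*
- *(c) Every trajectory is dense, for the UQ $\Delta$ and every AF with the improvement property that is non-decreasing in both arguments.*

*If (a) holds with $u_n$ independent of $n$, then (b) holds for every SNEB UQ. Moreover, all the algorithms in (b) are consistent for all continuous $f$ if and only if (a) holds for all continuous $f$.*

We next compare this with [4]. There, an SP is *locally consistent* if $\hat f(y_n;S_n)\to f(y)$ whenever $y_n\to y$ and $S_n\supset\{y_1,\dots,y_{n-1}\}$.

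**Proposition 3.5 (Relation to local consistency).** *Suppose the SP is locally consistent and, for each $x$, $p_n(x)$ is bounded below uniformly in the design. Then the SP is recurrently reliable with constant $u_n$. Without the lower bound, local consistency does not imply algorithmic consistency.*

The proof of Theorem 3.6 in [4] uses such a lower bound implicitly when it invokes the improvement property. Once the bound is added, Corollary 3.7 of [4] is a special case of Theorem 3.4.

### 3.2 A Quantitative Framework

Write $q_i=\hat\sigma_{i-1}(x_i)$ for the uncertainty at a point just before it is evaluated, and let $Q_n=\sum_{i=2}^nq_i^{-2}$.

**Assumption 3.6 (Quantitative SNEB property of UQ).** There are $b,c_0,C_0>0$ such that:

1. $\hat\sigma(x;S)\ge c_0\Delta(x,S)^b$, and $\hat\sigma(x;S)=0$ for $x\in S$.
2. For any sequence and any $\theta\in(0,1]$, at most $C_0\theta^{-d/b}$ steps have $q_i\ge\theta$.

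This holds for $\Delta$ with $b=1$, by packing. It holds for the Matérn posterior standard deviation with $b=\nu$ (Appendix A.5).

**Assumption 3.7 (Weighted reliability of SP).** We have $p_n\ge-B$ for a constant $B\ge0$, and $p_n\le0$ on $X_n$. For every sequence of distinct points and every $t>0$,
$$\sum_{i=2}^nq_i^{-2}\,\mathbf 1\{p_{i-1}(x_i)>t\}=o(Q_n).$$

In words, the steps at which the SP promises a fixed gain carry a vanishing share of the total precision.

**Theorem 3.8 (Rate of PseudoBO).** *Under Assumptions 3.6 and 3.7, the SP is recurrently reliable with constant $u_n$. If the AF is PI or EI with $\tau>0$, then every trajectory satisfies*
$$\limsup_n n^{1/d}h_n\le C,$$
*where $C$ depends only on $B,\tau,b,c_0,C_0$ and $d$.*

The optimality gap is therefore eventually at most $\omega_f(2Cn^{-1/d})$, where $\omega_f$ is the modulus of continuity of $f$. The order of $h_n$ cannot be improved by any design when $\mathcal X$ has positive volume.

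## 4 The Extended PseudoBO Cookbook

### 4.1 Averaging SPs

**Proposition 4.1 (Reliability of averaging predictors).** *Suppose $\hat f$ is bounded below uniformly in $x$ and the design. Suppose also that, for some $r>0$, $\hat f(x;\mathcal D_n)\le M_n$ whenever $\Delta(x,X_n)\le r$. Then the SP is recurrently reliable with constant $u_n$. It also satisfies Assumption 3.7 with any UQ satisfying Assumption 3.6.*

This covers nearest neighbors, local regression with a fixed bandwidth, and regression trees and forests with arbitrary splits. In [4], local regression and trees require a Lipschitz objective and a shift of the AF that depends on the Lipschitz constant. Neither is needed here.

### 4.2 GP Mean with a Floor

From now on, the SP is the posterior mean $\mu_n$ of a centered GP with a fixed Matérn kernel $k$ of smoothness $\nu>0$. Its posterior standard deviation is $\sigma_n$. The RKHS $\mathcal H$, with norm $\|\cdot\|$, is $H^s(\mathbb R^d)$ with $s=\nu+d/2$, up to equivalence of norms. Let $I_Sf$ be the minimum-norm interpolant of $f$ on $S$, so that $\mu_n=I_{X_n}f$.

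We write $f\in C^\alpha$ if $f$ is the restriction of a function in the Hölder space $C^\alpha(\mathbb R^d)$. Hölder exponents are taken positive and non-integer.

We first show that local consistency cannot give a dimension-free result.

**Proposition 4.2 (Failure of local consistency).** *If $\mathcal X$ has nonempty interior and $\alpha<\lceil\nu+(d-3)/2\rceil$, then the GP mean is not locally consistent for some $f\in C^\alpha$.*

To verify weighted reliability we use the standard identity
$$\|\mu_n\|^2=\sum_{i=1}^n\frac{\big(f(x_i)-\mu_{i-1}(x_i)\big)^2}{\sigma_{i-1}(x_i)^2}.\tag{1}$$
It holds for any distinct points and any $f$, with $\mu_0=0$ and $\sigma_0(x)^2=k(x,x)$. The left side may diverge, but the next lemma limits its growth.

**Lemma 4.3 (Norm of the interpolant on arbitrary designs).** *Let $x_1,\dots,x_n$ be distinct, $n\ge2$, and put $\Delta_i=\Delta(x_i,X_{i-1})$. With $C$ depending only on $k$, $d$ and $\alpha$:*

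- *(a)* $\|\mu_n\|^2\le C\|f\|_\infty^2\sum_{i=2}^n\Delta_i^{-2\nu}$.
- *(b)* $\|\mu_n\|^2\le C\|f\|_{C^\alpha}^2\sum_{i=2}^n\Delta_i^{-2(\nu-\alpha)}$ *if* $\alpha<\nu$.
- *(c)* $\|\mu_n\|^2\le C\|f\|_{C^\alpha}^2\,n^{2(s-\alpha)/d}$ *if* $\nu<\alpha<s$.

The exponents in (a) and (b) do not involve $d$, which leads to the following result.

**Theorem 4.4 (Dimension-free consistency).** *Let $\zeta$ be bounded below. Suppose either that $\nu<1$ and $f$ is continuous, or that $\nu\ge1$ and $f\in C^\alpha$ for some $\alpha>\nu-1$. Then:*

- *Every trajectory is dense, so PseudoBO is consistent, for every SNEB UQ and every AF with the improvement property.*
- *With the UQ $\sigma_n$, and PI or EI with $\tau>0$, we have $h_n=O(n^{-1/d})$.*

The natural choice is the floor $\zeta(y)=\max(y,-B)$. It leaves all optimistic predictions untouched. If $f\in\mathcal H$ and $B\ge2\|f\|\sqrt{k(x,x)}$, the floor is never active and the algorithm is the classical one.

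### 4.3 GP Mean without a Floor

Now let $\zeta(y)=y$. Define
$$\alpha_0=\begin{cases}d/2,&\nu\le\max(1,d/2),\\ \nu-1+d/(2\nu),&\text{otherwise},\end{cases}$$
and note that $\alpha_0\le\max(\nu,d/2)$.

**Theorem 4.5 (PI and EI with a margin).** *Use the UQ $\sigma_n$, and PI or EI with $\tau>0$. If $f\in\mathcal H+C^\alpha$ for some $\alpha>\alpha_0$, then every trajectory satisfies $h_n=O(n^{-1/d})$. In particular, the algorithm is consistent.*

On an interval, supremum-norm estimates give more.

**Theorem 4.6 (Consistency on an interval).** *Let $\mathcal X=[0,1]$ and $\nu=m+\frac12$ for an integer $m\ge1$.*

1. *If $f^{(m-1)}$ is Lipschitz, then the GP mean is uniformly bounded and locally consistent. Hence PseudoBO is consistent for every SNEB UQ and every AF with the improvement property, including EI with $\tau=0$.*
2. *If $m\in\{1,2\}$, then PI and EI with the UQ $\sigma_n$ and any $\tau>0$ are consistent for every continuous $f$.*

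By Proposition 4.2, the smoothness in part 1 is the exact Hölder threshold for local consistency. Part 2 thus holds in a range where local consistency fails. EI with a margin is among the criteria of Vazquez and Bect [17], so part 2 answers their question affirmatively for this criterion and the two most common Matérn kernels on an interval.

## 5 Conclusion and Future Works

We have identified the exact requirement on the predictor in PseudoBO and given a quantitative version with the optimal fill rate. For Matérn GPs with a floor, the resulting smoothness requirement does not depend on the dimension.

Our results have limits. The necessity in Theorem 3.4 concerns the whole family of AFs, so a particular AF may converge under less. We do not claim that the exponents $\nu-1$ and $\alpha_0$ are optimal. Without a floor, we treat EI with $\tau=0$ only through part 1 of Theorem 4.6. Natural next steps are to find the exact exponents and to decide whether part 2 of Theorem 4.6 extends to higher dimensions.

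## Appendices

Constants $c,C>0$ may change from line to line and never depend on the step.

### A.1 Proof of Theorem 3.4

**(a) ⇒ (b).** Assumption 3.2 also applies along subsequences. To see this, fill the missing indices with $(0,1)$ in part 1 and with $(0,0)$ in part 2.

Suppose a trajectory is not dense, and take $N$ and $u_n$ from Assumption 3.3. By compactness, shrink $N$ to $\{n_1<n_2<\cdots\}$ so that $y_j=x_{n_j+1}$ converges. Since $X_{n_j}\supset\{y_1,\dots,y_{j-1}\}$, SNEB gives $\hat\sigma_n(x_{n+1})\to0$ along $N$. Uniform SNEB gives $\liminf_{n\in N}\hat\sigma_n(u_n)>0$, and SNEB alone gives this when $u_n$ is constant. Hence
$$\limsup_{n\in N}g_n\big(p_n(x_{n+1}),\hat\sigma_n(x_{n+1})\big)\le0<\liminf_{n\in N}g_n\big(p_n(u_n),\hat\sigma_n(u_n)\big).$$
This contradicts the choice of $x_{n+1}$.

**(b) ⇒ (c)** is immediate.

**(c) ⇒ (a).** Let $(x_n)$ be a non-dense sequence that violates Assumption 3.3. Define
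$$g(a,b)=\min(e^a,1)\min(b,1),\qquad v_n=\sup_xg\big(p_n(x),\Delta(x,X_n)\big),$$
$$g_n(a,b)=\max\Big(g(a,b),\ v_n\mathbf 1\big\{a\ge p_n(x_{n+1}),\ b\ge\Delta(x_{n+1},X_n)\big\}\Big).$$
This AF is non-decreasing in both arguments. With the UQ $\Delta$, its value is $v_n$ at $x_{n+1}$ and at most $v_n$ elsewhere. So $(x_n)$ is a trajectory.

Part 1 of Assumption 3.2 holds because $g_n\ge g$. Suppose part 2 fails for some $(a_n,b_n)$. Since $g(a_n,b_n)\to0$, there are $c>0$ and an infinite set $N$ on which $v_n>c$ and $p_n(x_{n+1})\le a_n$. The second inequality gives part 1 of Assumption 3.3. The first provides points $u_n$ with $\Delta(u_n,X_n)>c$ and $p_n(u_n)>\log c$, which is part 2. This contradicts the choice of the sequence. Thus $g_n$ has the improvement property, and (c) fails.

For the last claim, density implies consistency by continuity. Conversely, suppose a trajectory misses a ball centered in $\mathcal X$. Adding to $f$ a tall continuous bump supported in that ball leaves the data, and hence the trajectory, unchanged. The algorithm is inconsistent for the new objective [16]. ∎

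### A.2 Proof of Proposition 3.5

Given a non-dense sequence, choose $n_j$ such that $y_j=x_{n_j+1}$ converges, say to $y$. Then $\hat f(y_j;\mathcal D_{n_j})\to f(y)$ and $M_{n_j}\ge f(y_{j-1})\to f(y)$. The properties of $\zeta$ give part 1 of Assumption 3.3. Any fixed $u$ outside the closure of the sequence gives part 2.

For the counterexample, let $\mathcal X=[0,1]$. Let $\hat f(x;S)$ be the nearest neighbor prediction minus
$$2|S|\cdot\mathbf 1\big\{x>\tfrac12,\ S\subset[0,\tfrac12]\big\}.$$
In the definition of local consistency, the penalty can be active only at the first $y_n$ exceeding $\frac12$. So this SP is locally consistent.

Take $f(x)=(x-\frac12)_+$, $x_1=0$, $\zeta(y)=y$, the UQ $\Delta$, and EI with $\tau=0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. While $X_n\subset[0,\frac12]$, some point of $[0,\frac12]$ has EI at least $\phi(0)/(4n)$. Every point of $(\frac12,1]$ has EI at most $\phi(2n)<\phi(0)/(4n)$. So the trajectory never leaves $[0,\frac12]$. ∎

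### A.3 Proof of Theorem 3.8

Consider a sequence of distinct points. In Assumption 3.6, choose $\theta$ with $C_0\theta^{-d/b}=n/2$. For large $n$ this gives
$$Q_n\ge cn^{1+2b/d}.\tag{2}$$
In particular $Q_n\to\infty$. By Assumption 3.7, for each $t>0$ there are infinitely many steps with $p_{i-1}(x_i)\le t$. Letting $t\downarrow0$ gives part 1 of Assumption 3.3.

If a sequence has finitely many repetitions, delete them. If it has infinitely many, use those steps, at which $p_{i-1}(x_i)\le0$. Part 2 of Assumption 3.3 holds for any fixed $u$ outside the closure, since $p_n\ge-B$.

Now let the AF be PI or EI with $\tau>0$. Both vanish on $X_n$ and are positive elsewhere, so the iterates are distinct. Off $X_n$, put
$$z_n(x)=\frac{\tau-p_n(x)}{\hat\sigma_n(x)}.$$
PI equals $\Phi(-z_n)$ and EI equals $\hat\sigma_n\Psi(-z_n)$, where $\Psi(y)=\phi(y)+y\Phi(y)$ is positive and strictly increasing. In both cases, after the initial design,
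$$\hat\sigma_{i-1}(x)\ge q_i\quad\Longrightarrow\quad z_{i-1}(x_i)\le z_{i-1}(x).\tag{3}$$

Fix $n$ and a point $x$ with $\Delta(x,X_n)=h_n$. Let $i\le n$ be a non-initial step with $p_{i-1}(x_i)\le\tau/2$. Either $\hat\sigma_{i-1}(x)<q_i$, or (3) gives $\tau/(2q_i)\le(\tau+B)/\hat\sigma_{i-1}(x)$. Since $\hat\sigma_{i-1}(x)\ge c_0h_n^b$, both cases give
$$q_i\ge\frac{\tau c_0}{2(\tau+B)}\,h_n^b.$$
The remaining steps contribute $o(Q_n)$ to $Q_n$. Hence $(1-o(1))Q_n\le Cnh_n^{-2b}$, and (2) concludes the proof. ∎

### A.4 Proof of Proposition 4.1

By compactness, only finitely many steps have $\Delta(x_i,X_{i-1})>r$. At all other steps, $p_{i-1}(x_i)\le\zeta(0)\le0$. Also, $p_n$ is bounded below and is non-positive on $X_n$. Both assumptions follow, using $Q_n\to\infty$ for the second. ∎

### A.5 Facts on the Posterior Standard Deviation

Recall that $\sigma_n(x)=\sup\{v(x):\|v\|\le1,\ v|_{X_n}=0\}$. Testing with a scaled bump gives a lower bound, and Sobolev embedding gives an upper bound:
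$$c\,\Delta(x,X_n)^\nu\le\sigma_n(x)\le C\,\Delta(x,X_n)^\beta.\tag{4}$$
Here $\beta$ is any exponent in $(0,\min(\nu,1)]$, except that $\beta<1$ is required when $\nu=1$. In particular, $\sigma_n$ is uniformly SNEB.

From now on, $q_i=\sigma_{i-1}(x_i)$. We claim that for every sequence,
$$\#\{i:q_i\ge\theta\}\le C\theta^{-d/\nu}.\tag{5}$$
Keep $N$ points with $q_i\ge\theta$ and discard the others, which can only increase the retained $q_i$. Evaluation at these points maps the unit ball of $\mathcal H$ onto an ellipsoid. Its volume is $\prod q_i$ times that of the Euclidean unit ball, so it is at least $(2\theta/\sqrt N)^N$.

For $s>d/2$, the unit ball of $H^s$, restricted to a bounded set, is covered by $2^N$ supremum-norm balls of radius $CN^{-s/d}$ [6]. So the ellipsoid has volume at most $(CN^{-s/d})^N$. Hence $\theta\le CN^{1/2-s/d}=CN^{-\nu/d}$, which is (5). Thus Assumption 3.6 holds with $b=\nu$.

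### A.6 Proof of Proposition 4.2

Let $j=\lceil s-3/2\rceil$, so that $\alpha<j<s-\frac12$. Fix a finite set $F\subset\mathcal X$ and an open ball $U\subset\mathcal X$ disjoint from $F$. We claim that the functionals $f\mapsto I_Sf(x)$, over $S\supset F$ and $x\in U$, have unbounded norms on $C^\alpha$.

Let $t$ be the first coordinate, measured from the center of $U$. Take $\varphi\in C_c^\infty(U)$ equal to 1 near the center, and $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$. Put $g=t^j\varphi$ and $f_\delta=g\,\chi(t/\delta)$. Then $\|f_\delta\|_{C^\alpha}=O(\delta^{j-\alpha})\to0$.

Let $S$ consist of $F$ and finitely many points of the slab $U\cap\{|t|\le\delta\}$. Then $I_Sf_\delta=I_Sg$. As these points increase to a dense subset of the slab, the orthogonal projections $I_Sg$ converge in $\mathcal H$, and so uniformly. Their limit $u_\delta$ equals $g$ on the slab and has $\|u_\delta\|\le\|g\|$.

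On $U\cap\{t=0\}$, the trace of $\partial_t^ju_\delta$ is $j!\,\varphi$. This trace is a bounded operator on $H^s$ because $j<s-\frac12$. So no weak limit of the $u_\delta$ vanishes on $U$, and $\liminf_{\delta\to0}\sup_U|u_\delta|>0$. This proves the claim.

Now take disjoint balls $U_n$ shrinking to a point. Choose recursively $y_n\in U_n$ and $S_n\supset\{y_1,\dots,y_{n-1}\}$ so that $f\mapsto I_{S_n}f(y_n)$ has norm at least $n$. By the uniform boundedness principle, $I_{S_n}f(y_n)$ is unbounded for some $f\in C^\alpha$. ∎

### A.7 Proof of Lemma 4.3

Since $\mu_n$ has minimum norm, it suffices to construct one interpolant satisfying each bound.

Let $d_i\le1$ be the distance from $x_i$ to a nearest neighbor in $X_n$. Charge $i$ to the later of $x_i$ and that neighbor. The charged index $l$ has $\Delta_l\le d_i$. Two points that share a nearest neighbor subtend an angle of at least $\pi/3$ there, so each index is charged boundedly often. Hence, for $a>0$,
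$$\sum_{i=1}^nd_i^{-a}\le C\sum_{i=2}^n\Delta_i^{-a}.\tag{6}$$

**(a)** Take a smooth $\varphi$ supported in the open ball of radius $\frac12$, with $\varphi(0)=1$. Put $Ty=\sum_iy_i\,\varphi((\cdot-x_i)/d_i)$. The summands have disjoint supports, and $Ty(x_i)=y_i$. For each integer $r\ge0$, it follows that $\|Ty\|_{H^r}^2\le C\sum y_i^2d_i^{d-2r}$. Interpolating between $r=0$ and $r=\lceil s\rceil$ gives
$$\|Ty\|^2\le C\sum_iy_i^2d_i^{-2\nu}.\tag{7}$$
Together with (6), this proves (a).

For (b) and (c), assume $\|f\|_{C^\alpha}\le1$. Take a compactly supported wavelet basis $\{\psi_\lambda\}$ of regularity greater than $s$, normalized in supremum norm, with levels $j=|\lambda|\ge0$. The wavelet characterizations of Hölder and Sobolev spaces [12] give
$$f=\sum c_\lambda\psi_\lambda\ \text{ pointwise},\qquad |c_\lambda|\le C2^{-|\lambda|\alpha},\qquad\Big\|\sum a_\lambda\psi_\lambda\Big\|^2\le C\sum2^{2|\lambda|\nu}a_\lambda^2.$$
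At level $j$, each point lies in at most $C$ supports, and at most $C2^{jd}$ supports meet $\mathcal X$.

**(b)** Let $g$ keep a term of level $j$ when its support contains some $x_i$ with $d_i\le2^{-j}$. Since $\alpha<\nu$,
$$\|g\|^2\le C\sum_i\ \sum_{j:\,2^{-j}\ge d_i}2^{2j(\nu-\alpha)}\le C\sum_id_i^{-2(\nu-\alpha)}.$$
Every omitted term that is nonzero at $x_i$ has $2^{-j}<d_i$. So the residuals $y_i=f(x_i)-g(x_i)$ satisfy $|y_i|\le Cd_i^\alpha$. The function $g+Ty$ interpolates $f$, and (6) and (7) give (b).

**(c)** Let $g$ keep every term whose support meets $X_n$. Then $g=f$ on $X_n$. Since $\nu<\alpha<s$,
$$\|g\|^2\le C\sum_{j\ge0}\min(n,2^{jd})\,2^{2j(\nu-\alpha)}\le Cn^{2(s-\alpha)/d}.\qquad∎$$

### A.8 Proof of Theorem 4.4

We verify Assumption 3.7 for the UQ $\sigma_n$. Consider any sequence of distinct points. By (5), $q_i\to0$ and $Q_n\to\infty$. We claim that
$$\|\mu_n\|^2=o(Q_n).\tag{8}$$

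Suppose $\nu<1$. Given $\varepsilon>0$, choose $g\in C_c^\infty$ with $|f-g|\le\varepsilon$ on $\mathcal X$. Apply Lemma 4.3(a) to $f-g$, and (4) with $\beta=\nu$. This gives $\|\mu_n\|^2\le2\|g\|^2+C\varepsilon^2Q_n$, with $C$ independent of $\varepsilon$. So (8) holds.

Suppose $\nu\ge1$. We may assume $\nu-1<\alpha<\nu$, and we choose $\beta\in(\nu-\alpha,1)$. By (4),
$$\Delta_i^{-2(\nu-\alpha)}\le Cq_i^{-2(\nu-\alpha)/\beta}=o(q_i^{-2}).$$
So Lemma 4.3(b) gives (8).

Fix $t>0$, and choose $t'>0$ with $\zeta(2t')\le t$. Since $M_i$ converges, $f(x_i)-M_{i-1}\le t'$ for all large $i$. For such $i$, the inequality $p_{i-1}(x_i)>t$ forces $\mu_{i-1}(x_i)-f(x_i)>t'$. By (1) and (8),
$$\sum_{i=2}^nq_i^{-2}\,\mathbf 1\{p_{i-1}(x_i)>t\}\le O(1)+\frac{\|\mu_n\|^2}{t'^2}=o(Q_n).$$
Also, $p_n$ is bounded below because $\zeta$ is, and $p_n\le0$ on $X_n$ by interpolation.

Theorem 3.8 now gives the rate, and also recurrent reliability with constant $u_n$. The latter does not involve the UQ, so Theorem 3.4 applies to every SNEB UQ. ∎

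### A.9 Proof of Theorem 4.5

Let $E(\theta)$ be the supremum of $\|I_Sf\|$ over all finite sequences $S$ in $\mathcal X$ in which every $q_i\ge\theta$. We claim that
$$\theta E(\theta)\to0\quad\text{as }\theta\to0.\tag{9}$$
The component of $f$ in $\mathcal H$ contributes at most a constant, so assume $f\in C^\alpha$. By (5), $|S|\le C\theta^{-d/\nu}$.

If $\nu\le d/2$, we may assume $d/2<\alpha<s$. Lemma 4.3(c) gives $E(\theta)\le C\theta^{-(s-\alpha)/\nu}$. Since $s-\alpha<\nu$, (9) follows.

If $\nu>d/2$, then $\alpha_0<\nu$, and we may assume $\alpha<\nu$. Lemma 4.3(b) and (4) give
$$E(\theta)^2\le C\theta^{-d/\nu-2(\nu-\alpha)/\beta}.$$
This is $o(\theta^{-2})$ when $\alpha>\nu-\beta(1-d/(2\nu))$. The right side tends to $\alpha_0$ as $\beta\uparrow\min(\nu,1)$, so (9) follows again.

Now consider a trajectory. Its points are distinct and (3) holds, exactly as in Appendix A.3. Let $i\le n$ minimize $q_i$, and write $\theta=q_i$. By (5), $\theta\le Cn^{-\nu/d}$, so $i\to\infty$ with $n$.

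Let $x^*$ maximize $\sigma_{i-1}$, with value $P\ge\theta$. Both $(x_1,\dots,x_i)$ and $(x_1,\dots,x_{i-1},x^*)$ are admissible in the definition of $E(\theta)$. So (1) gives $|f-\mu_{i-1}|\le E(\theta)\sigma_{i-1}$ at both $x_i$ and $x^*$. For large $n$ we also have $f(x_i)-M_{i-1}\le\tau/2$. Then (3) yields
$$\frac{\tau}{2\theta}-E(\theta)\le z_{i-1}(x_i)\le z_{i-1}(x^*)\le\frac{\tau+2\|f\|_\infty}{P}+E(\theta).$$
By (9), $P\le C\theta$ for large $n$. By (4), $h_n^\nu\le CP\le Cn^{-\nu/d}$. ∎

### A.10 Proof of Theorem 4.6

**Lemma A.1.** *Let $\nu=m+\frac12$ with $m\ge1$. Let $F$ have compact support in $(-1,2)$, with $F^{(m-1)}$ Lipschitz. Then for every nonempty finite $S\subset[0,1]$,*
$$\|I_SF\|_{C^m[0,1]}\le C\|F^{(m)}\|_\infty,$$
*with $C$ independent of $S$ and $F$.*

*Proof.* By mollification, assume $F$ is smooth. Let $J_0,J_1,\dots$ be the intervals into which $S$ divides $[-1,2]$. Let $\Pi$ be the $L^2[-1,2]$ projection onto splines of degree $m$ with simple knots at $S$. By [14, Lemma 2.1], its kernel is bounded on $J_i\times J_j$ by
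$$C\gamma^{|i-j|}\big/\,|\mathrm{conv}(J_i\cup J_j)|,$$
where $C$ and $\gamma<1$ depend only on $m$.

For $x\in J_i$, put $\kappa_x=\Pi\mathbf 1_{[-1,x]}$. The kernel bound and $\Pi1=1$ show that, on $J_j$,
$$|\kappa_x|\le C\gamma^{j-i}\ \text{ if }j\ge i,\qquad|\kappa_x-1|\le C\gamma^{i-j}\ \text{ if }j<i.$$
Since $\kappa_x$ is a polynomial of degree at most $m$ on each $J_j$, Markov's inequality gives $\int|\kappa_x'|\le C$.

Define $w$ on $[-1,2]$ by $w^{(m+1)}=\Pi F^{(m+1)}$, with derivatives of order at most $m$ vanishing at $-1$. The spline space is spanned by the polynomials of degree at most $m$ and the functions $(y-\cdot)_+^m$ for $y\in S$. Taylor's formula therefore shows that $w=F$ on $S$, and that the derivatives of $w$ of order at most $m$ vanish at 2. Extended by zero, $w$ lies in $\mathcal H$. Moreover,
$$w^{(m)}(x)=\int\kappa_xF^{(m+1)}=-\int\kappa_x'F^{(m)},$$
so $\|w\|_{C^m}\le C\|F^{(m)}\|_\infty$.

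The function $v=w-I_SF$ vanishes on $S$, so $\|v\|^2=\langle w,v\rangle$. For this kernel,
$$\langle w,v\rangle=\sum_{j=0}^{m+1}a_j\int w^{(j)}v^{(j)}$$
with constants $a_j>0$. The terms with $j\le m$ are at most $C\|w\|_{C^m}\|v\|$.

For the last term, take $\eta\in C_c^\infty(-1,2)$ equal to 1 on $[-\frac12,\frac32]$. Since $\eta v$ vanishes on $S$, its derivative of order $m+1$ is orthogonal to the spline space, and so to $w^{(m+1)}$. Within $[-1,2]$, the remainder $(1-\eta)v$ is supported in the two outer intervals. These have length at least 1, so $|w^{(m+1)}|\le C\|w\|_{C^m}$ there by Markov's inequality.

Thus $\|v\|\le C\|w\|_{C^m}$, and the embedding $\mathcal H\subset C^m$ finishes the proof. ∎

**Part 1.** Extend $f$ to a function $F$ as in Lemma A.1. The interpolants $I_Sf$ are then uniformly bounded and uniformly Lipschitz. If $y_{n-1}\in S_n$, then
$$|I_{S_n}f(y_n)-f(y_{n-1})|\le C|y_n-y_{n-1}|.$$
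This gives local consistency. Proposition 3.5 and Theorem 3.4 now apply.

**Part 2.** Suppose a trajectory is not dense. Its points are distinct. Let $r_n$ be the smallest distance between two points of $X_n$. Since $r_n\to0$, there are infinitely many $n$ for which $x=x_{n+1}$ lies in $(0,1)$ and
$$t:=\Delta(x,X_n)\le r_n.$$
All limits below are along these steps, so $t\to0$.

Put $K=\|\mu_n\|_{C^m[0,1]}$. Given $\varepsilon>0$, approximate $f$ within $\varepsilon$ by a smooth function, and interpolate the residuals by disjoint bumps of radius $r_n/2$. Lemma A.1 gives $K\le C_\varepsilon+C\varepsilon r_n^{-m}$. As $\varepsilon$ is arbitrary,
$$Kt^m\to0.\tag{10}$$
Since the trajectory is not dense, $\max\sigma_n$ is bounded away from zero by (4). Applying (3) at a maximizer of $\sigma_n$ gives
$$z_n(x)\le C(1+K)=o(t^{-m}).\tag{11}$$

If $m=1$, then $\mu_n(x)\le M_n+Kt=M_n+o(1)$ and $\sigma_n(x)\le Ct$. So $z_n(x)\ge c/t$, contradicting (11).

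Now let $m=2$. Let $a$ and $a'$ be the nearest and second nearest points of $X_n$ to $x$, and put
$$\rho=|x-a'|\ge t,\qquad D=-(x-a)\,\mu_n'(x).$$
Taylor's formula and (10) give $\mu_n(x)=f(a)-D+o(1)$. Hence
$$\sigma_n(x)z_n(x)=M_n+\tau-\mu_n(x)\ge\tau+D-o(1).\tag{12}$$
Also, $|a-a'|\ge\max(t,\rho-t)\ge\rho/2$. The mean value theorem between $a$ and $a'$ then gives
$$|D|\le\frac{2t}{\rho}\,\omega_f(2\rho)+Kt\rho.\tag{13}$$
Passing to a subsequence, one of two cases holds.

*Case 1: $\rho/t$ is bounded.* Then $D\to0$ by (10) and (13). Every $v\in\mathcal H$ vanishing at $a$ and $a'$ satisfies $|v(x)|\le\frac12\|v''\|_\infty t\rho$, so $\sigma_n(x)\le Ct^2$. By (12), $z_n(x)\ge c/t^2$, contradicting (11).

*Case 2: $\rho/t\to\infty$.* Since $x$ is an interior maximizer of the AF, the first-order condition gives
$$\mu_n'(x)=-R\,\frac{\sigma_n'(x)}{\sigma_n(x)}.$$
Here $R=\sigma_nz_n$ for PI and $R=\sigma_n\phi(z_n)/\Phi(-z_n)$ for EI, evaluated at $x$. In both cases $R\ge\sigma_nz_n$, because $\Psi>0$. So (12) gives
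$$R-D\ge\tau-o(1).\tag{14}$$

Let $k_n$ be the posterior covariance, and put $\ell=k_n(\cdot,x)/k_n(x,x)$. Then $\sigma_n'(x)/\sigma_n(x)=\ell'(x)$. Moreover, $\ell$ is the minimum-norm function equal to 1 at $x$ and 0 on $X_n$. The same values are taken by
$$F(y)=\frac{y-a}{x-a}\,\chi\Big(\frac{y-x}{\rho}\Big),\qquad\chi\in C_c^\infty(-1,1),\ \chi(0)=1,$$
and $|F''|\le C/(t\rho)$. Lemma A.1 gives $|\ell''|\le C/(t\rho)$ on $[0,1]$.

Expanding $\ell(a)=0$ about $x$ yields $(x-a)\ell'(x)=1+O(t/\rho)$. Therefore $D=R\,(1+O(t/\rho))$. By (13) and (10),
$$|R-D|\le C|D|\,\frac t\rho\le C\Big(\frac{t^2}{\rho^2}+Kt^2\Big)\to0,$$
contradicting (14).

Every trajectory is therefore dense, and the algorithm is consistent. ∎
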